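# GLOBAL AND LOCAL RATES FOR DECONVOLVING A COMPACTLY SUPPORTED DENSITY UNDER AN ARBITRARY ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Optimal rates for recovering a density from contaminated data are usually derived under conditions on the characteristic function $\phi_\varepsilon$ of the errors. For densities of bounded support we remove all such conditions. For every known error distribution on $\mathbb R^d$ and every $1\le p<\infty$, three quantities agree, up to constants and an arbitrarily small enlargement of the support: the minimax $L_p$ risk under an $L_p$ smoothness constraint, the largest pointwise minimax risk under the corresponding Hölder constraint, and the classical bias-variance formula with $|\phi_\varepsilon(t)|^2$ replaced by a least Fisher information at frequency $t$. The constants do not depend on the error distribution, and piecewise kernel estimates attain the upper bound. One consequence is that the error-free rate is attainable if and only if the error distribution has an atom. For estimating the density itself, the best local and global exponents obtainable under moment conditions also agree. Without a tail condition they can differ.

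*Key words and phrases:* Deconvolution, Fisher information, global rates of convergence, kernel estimates, $L_p$-norm, minimax risks, modulus of continuity.

## 1. Introduction

Many quantities can be measured only with error. In the simplest model, one observes independent copies $Y_1,\dots,Y_n$ of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ and $\varepsilon$ are independent random vectors in $\mathbb R^d$. The law $\mu$ of $\varepsilon$ is known, and the density $f$ of $X$ is to be estimated. The observations have density $f*\mu$. We write $\phi_\varepsilon$ for the characteristic function of $\varepsilon$, and $\phi_u(t)=\int e^{it\cdot x}u(x)\,dx$.

Suppose that $d=1$ and that $\phi_\varepsilon$ decays regularly like $|t|^{-\beta}$. The best rate for estimating, at a point, the $l$th derivative of a density of smoothness $k$ is then $n^{-(k-l)/(2(k+\beta)+1)}$ (Carroll and Hall (1988), Fan (1991a)). Fan (1991b) showed that kernel estimates have the same rate under $L_p$ losses, over classes whose smoothness is measured in the norm of the loss. The matching lower bound is in Fan (1993).

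Later work covers multivariate and adaptive estimation (Rebelles (2016), Lepski and Willer (2019)), partly contaminated data (Hesse (1995)), and characteristic functions with regularly placed zeros (Hall and Meister (2007), Delaigle and Meister (2011), Belomestny and Goldenshluger (2021), Goldenshluger and Kim (2021)). Each of these results assumes a particular form for $\phi_\varepsilon$. For compactly supported densities, Meister (2007) needs $\phi_\varepsilon$ only near the origin and obtains a logarithmic rate. Belomestny and Goldenshluger (2021) ask for the best rate, and for estimates attaining it, under general assumptions on the errors.

At a point, the difficulty of the problem is understood for all errors: it is that of the hardest one-dimensional subproblem (Donoho and Liu (1991)). Fan (1991b, Remark 3) observed that a global loss can require subproblems of growing dimension. Fan (1993) and Low (1993) build such subproblems by placing local ones side by side. This works when the least favorable perturbation is a narrow bump. For a general error it may oscillate over the whole support, and its translates may be nearly collinear. We ask whether local and global rates must nevertheless agree, and what takes the place of $\phi_\varepsilon$ in determining them.

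Let $k=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha\le1$. For $1\le p\le\infty$ put

$$[f]_p=\max_{|\gamma|=m}\ \sup_{y\ne0}\ |y|^{-\alpha}\|D^\gamma f(\cdot+y)-D^\gamma f\|_p .$$

Let $S_A=\{x:|x|\le A\}$ for $0<A\le\infty$. Among the densities whose weak derivatives of order at most $m$ lie in $L_p$, define

$$\mathcal F_p(A,B)=\{f:\ [f]_p\le B,\ f\le B,\ f=0\text{ outside }S_A\}. \tag{1.2}$$

For $d=1$, $A=\infty$ and $p<\infty$ this is the unweighted class of Fan (1991b). For $p=\infty$ it is a Hölder class, and we use continuous versions.

The target is $Tf=\sum_{|\gamma|\le l}a_\gamma D^\gamma f$, with real coefficients and $l\le m$. We assume that $T$ is elliptic, that is, $\sum_{|\gamma|=l}a_\gamma t^\gamma\ne0$ for $t\neq0$. This includes $Tf=f$ in all dimensions, and every operator of order $l$ when $d=1$. The global and local minimax risks are

$$R_{n,p}(A,B)=\inf_{\hat T}\sup_{f\in\mathcal F_p(A,B)}E\|\hat T-Tf\|_p,\qquad r_n(A,B)=\sup_x\inf_{\hat T}\sup_{f\in\mathcal F_\infty(A,B)}E|\hat T-Tf(x)|. \tag{1.3}$$

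We also use the weighted norms $\|u\|_{wp}=(\int|u|^pw)^{1/p}$. A kernel estimate is any estimate of the form

$$\hat T_n(x)=\frac1n\sum_{j=1}^nK_n(x-Y_j). \tag{1.4}$$

We now define the substitute for $|\phi_\varepsilon|^2$. For finite $A$ and a bounded function $u$ vanishing outside $S_A$, let

$$I_A(u)=\int\frac{|u*\mu(y)|^2}{G_A(y)}\,dy,\qquad G_A(y)=P(|y-\varepsilon|\le A), \tag{1.5}$$

with $0/0=0$. For real $u$ of integral zero this is, up to the volume $|S_A|$, the Fisher information in $Y$ for perturbing the uniform density on $S_A$ in the direction $u$. For $\delta>0$, the *least information at frequency* $t$ is

$$\lambda_{A,\delta}(t)=\inf\Big\{I_A(u):\ u\text{ real},\ |u|\le1_{S_A},\ \textstyle\int u=0,\ |\phi_u(t)|>\delta\Big\}, \tag{1.6}$$

with $\inf\emptyset=\infty$. This function is upper semicontinuous, hence measurable. It does not depend on $n$, $k$, $p$ or $T$. Writing $\langle t\rangle=1+|t|$, put

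$$\rho_n(A,\delta)=\inf_{N>0}\Big\{N^{-(k-l)}+\Big(\frac1n\int_{|t|\le N}\frac{\langle t\rangle^{2l}}{\lambda_{A,\delta}(t)}\,dt\Big)^{1/2}\Big\}. \tag{1.7}$$

With $|\phi_\varepsilon|^2$ in place of $\lambda_{A,\delta}$, the expression in braces is the familiar risk bound for a deconvolution kernel estimate with bandwidth $1/N$. Our main result, Theorem 2, says that (1.7) gives the order of both risks in (1.3), for every $\mu$, up to a small change in $A$.

## 2. Main Results

No assumption is made on $\mu$ unless one is stated. Let $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$, and define the two-point modulus

$$\omega_n(A,B)=\sup\{\|Tf-T\tilde f\|_\infty:\ f,\tilde f\in\mathcal F_\infty(A,B),\ H^2(f*\mu,\tilde f*\mu)\le1/n\}.$$

The following lemma is a form of the theorem of Donoho and Liu (1991). We include a proof, which follows the duality method of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

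**Lemma 1.** *Let $L$ be a real affine functional on a nonempty convex set $\mathcal G$ of densities. Suppose that $|Lf-L\tilde f|\le\omega$ whenever $f,\tilde f\in\mathcal G$ and $H^2(f*\mu,\tilde f*\mu)\le1/n$. Then there are a number $c_0$ and a Borel function $\psi$ such that, for all $f\in\mathcal G$,*

$$|\psi|\le2n\omega,\qquad E_f\psi(Y)^2\le2n\omega^2,\qquad |c_0+E_f\psi(Y)-Lf|\le\omega/2 .$$

Together with the two-point inequality (3.1) below, this gives

$$\omega_n(A,B)/16\le r_n(A,B)\le2\omega_n(A,B). \tag{2.1}$$

The first theorem bounds the global risk of a kernel estimate by the local modulus. It does not require bounded support.

**Theorem 1.** *Let $1\le p<\infty$ and $0<A,a\le\infty$. Let $w$ be a bounded probability density that vanishes outside some ball of radius $a$, and put $B_w=B\max(1,2\|w\|_\infty^{1/p})$. Then there is a kernel estimate* (1.4), *with bounded kernel, such that*

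$$\sup_{f\in\mathcal F_p(A,B)}E\|\hat T_n-Tf\|_{wp}\le C_p\,\omega_n(A+a,B_w),$$

*where $C_p$ depends only on $p$.*

For lower bounds the class must not be degenerate. For each finite $A$, fix a $C^\infty$ density $\pi_A$ that is positive in the interior of $S_A$ and zero elsewhere. Fix $B_0(A)$ so that $\pi_A\in\mathcal F_p(A,B_0(A)/2)$ for all $1\le p\le\infty$.

**Theorem 2.** *Let $1\le p<\infty$, $0<A<A'<\infty$, $B>0$ and $B'\ge B_0(A')$. There is $\delta_0=\delta_0(d,k,A,A')>0$ such that, for $0<\delta\le\delta_0$, every error distribution and every $n\ge1$,*

$$\max\{R_{n,p}(A,B),\ r_n(A,B),\ \rho_n(A,\delta)\}\ \le\ C\min\{R_{n,p}(A',B'),\ r_n(A',B'),\ \rho_n(A',\delta)\}. \tag{2.2}$$

*The constant $C$ depends only on $d,k,p,T,A,A',B,B'$ and $\delta$. The upper bound on $R_{n,p}(A,B)$ is attained by an estimate that has the form* (1.4) *on each of a bounded number of pieces of $S_A$ and vanishes elsewhere.*

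The first consequence identifies the errors that cost nothing in rate.

**Corollary 1.** *Let $1\le p<\infty$, $A<\infty$ and $B\ge B_0(A)$.*

(a) *If $\mu$ has an atom, then $n^{(k-l)/(2k+d)}R_{n,p}(A,B)$ stays between two positive constants. If $\mu$ has no atom, it tends to infinity.*

(b) *Let $d=1$ and let $\beta\ge1$ be an integer. If the $\beta$th distributional derivative of $\mu$ is a finite signed measure with an atom, then $R_{n,p}(A,B)=O(n^{-(k-l)/(2(k+\beta)+1)})$.*

The atom may have arbitrarily small mass, and nothing is assumed about the zeros of $\phi_\varepsilon$ or the tails of $\mu$. Part (b) with $\beta=1$ applies to every error density of bounded variation that has a jump.

The second consequence is that the form of Fan's exponent is universal, although $\beta$ need not be a decay exponent of $\phi_\varepsilon$. Consider the condition

$$\int_{|t|\le N}\frac{dt}{\lambda_{A,\delta}(t)}=O(N^{2\beta+d})\quad\text{as }N\to\infty,\text{ for every }\delta>0. \tag{2.3}$$

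Let $\beta(A)\in[0,\infty]$ be the infimum of the $\beta\ge0$ for which it holds. This index depends only on $\mu$ and $A$, and it is nondecreasing in $A$.

**Corollary 2.** *Let $1\le p<\infty$.*

(a) *Let $\beta\ge0$. The bound $R_{n,p}(A,B)=O(n^{-(k-l)/(2(k+\beta)+d)})$ holds for all finite $A,B$ if and only if* (2.3) *holds for all finite $A$. In particular, if it holds for one choice of $(k,p,T)$, it holds for every choice.*

(b) *If $\beta(\cdot)$ is continuous at $A$, which excludes at most countably many $A$, and if $B\ge B_0(A)$, then*

$$\sup\{e\ge0:R_{n,p}(A,B)=O(n^{-e})\}=\frac{k-l}{2(k+\beta(A))+d}.$$

*Both statements also hold for $r_n$.*

We turn to unbounded supports. Let $R^{(q)}_{n,p}(B)$ and $r_n^{(q)}(B)$ be the risks (1.3) with the support constraint replaced by $\int|x|^qf(x)\,dx\le B$. Let $e_p$ be the supremum of the $e\ge0$ for which there is a $q>0$ such that $R^{(q)}_{n,p}(B)=O(n^{-e})$ for all $B$. Define $e_{\rm loc}$ in the same way from $r_n^{(q)}$.

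**Theorem 3.** *Let $Tf=f$.*

(a) *For every error distribution and every $1\le p<\infty$, $e_p=e_{\rm loc}$.*

(b) *Let $d=1$, $P(\varepsilon=0)=P(\varepsilon=1)=1/2$, $w=1_{[0,1]}$ and $B\ge B_0(1)$. Then a kernel estimate satisfies*

$$\sup_{f\in\mathcal F_2(\infty,B)}E\|\hat T_n-f\|_{w2}=O(n^{-k/(2k+1)}),$$

*whereas $r_n(\infty,B)\ge cn^{-k/(2k+2)}$ for some $c>0$.*

Thus Theorem 1 has no converse in the absence of a tail condition.

**Remark 1.** The Cauchy–Schwarz inequality gives $|\phi_u(t)\phi_\varepsilon(t)|^2\le|S_A|\,I_A(u)$. Hence

$$\lambda_{A,\delta}(t)\ge\delta^2|\phi_\varepsilon(t)|^2/|S_A|.$$

On bounded supports, Theorem 2 therefore yields the rates of Fan (1991b) with no condition on $\phi'_\varepsilon$.

**Remark 2.** Theorem 2 and (2.1) show that one-dimensional subproblems determine the global rate. This is consistent with Remark 3 of Fan (1991b), because their length is measured here in the supremum norm and not in the norm of the loss. The proof cuts a least favorable pair into frequency bands and amplifies each band separately. The resulting subproblem has dimension $O(\rho_n^{-d/(k-l)})$, which at Fan's rate is the dimension he indicates. The lower bound is proved for $L_1$ loss, so it applies to every $L_{p_1}$ loss with $1\le p_1\le p$.

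**Remark 3.** We do not prove (2.2) with $A'=A$. The enlargement is immaterial whenever the order of the risk does not depend on $A$, as in Corollary 1(a). In bounds uniform over $\mu$, however, the radius does matter. Let $d=1$, and let $\varepsilon$ be uniform on $\{a,2a,\dots,na\}$ with $2A<a<2A'$. On $S_A$, $X$ is a function of $Y$. On $S_{A'}$, a fixed small bump cannot be reliably distinguished from its translate by $a$.

The kernels depend on the class and are obtained by convex duality, so they are not adaptive. Supremum-norm loss is excluded because it carries an extra logarithm even when $\varepsilon=0$.

## 3. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Up to the end of the proof of Theorem 2 they do not depend on $n$ or $\mu$. By the standard interpolation inequalities, members of $\mathcal F_p(\infty,B)$ satisfy $\|D^\gamma f\|_p\le C$ for $|\gamma|\le m$. We use three further facts.

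First, if $H^2(g,\tilde g)\le1/n$, the Hellinger affinity of the $n$-fold products is at least $(1-1/(2n))^n\ge1/2$. Le Cam's inequality then gives

$$\int\min(g^{\otimes n},\tilde g^{\otimes n})\ge1/8. \tag{3.1}$$

Second, suppose that $f-\tilde f$ is bounded and vanishes outside $S_A$. Put $g=f*\mu$ and $\tilde g=\tilde f*\mu$. Since $H^2(g,\tilde g)=\int(g-\tilde g)^2/(\sqrt g+\sqrt{\tilde g})^2$,

$$I_A(f-\tilde f)\le4BH^2(g,\tilde g)\ \text{ if }f,\tilde f\le B1_{S_A},\qquad I_A(f-\tilde f)\ge4cH^2(g,\tilde g)\ \text{ if }f,\tilde f\ge c1_{S_A}. \tag{3.2}$$

Third, keep each observation with probability $\theta$, and otherwise replace it by a draw from $\pi_A*\mu$. This produces a sample for the density $\theta f+(1-\theta)\pi_A$. Randomized estimates can be replaced by their conditional means. Taking $\theta=B_0(A)/(2B)$ therefore gives, for $B\ge B_0(A)$,

$$R_{n,p}(A,B)\le\frac{2B}{B_0(A)}R_{n,p}(A,B_0(A)), \tag{3.3}$$

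and likewise for $r_n$ and $\omega_n$.

**Proof of Lemma 1.** Write $g=f*\mu$ and $\tilde g=\tilde f*\mu$. Since $H^2$ is convex, shortening the segment from $\tilde f$ to $f$ shows that

$$Lf-L\tilde f\le\omega(1+nH^2(g,\tilde g))\qquad(f,\tilde f\in\mathcal G).$$

If $\omega=0$, then $L$ is constant and we take $\psi=0$. Otherwise, for $|\psi|\le2n\omega$, let

$$F(\psi;f,\tilde f)=Lf-L\tilde f-\int\psi(g-\tilde g)+\frac1{4n\omega}\int\psi^2(g+\tilde g).$$

For a fixed pair, the choice $\psi=2n\omega(g-\tilde g)/(g+\tilde g)$ gives

$$F=Lf-L\tilde f-n\omega\int\frac{(g-\tilde g)^2}{g+\tilde g}\le Lf-L\tilde f-n\omega H^2(g,\tilde g)\le\omega.$$

The function $F$ is affine in $(f,\tilde f)$. It is convex and lower semicontinuous in $\psi$ on a weak$^*$ compact ball of $L_\infty$. Under these conditions the minimax theorem of K. Fan (1953) allows $\min_\psi$ and $\sup_{f,\tilde f}$ to be interchanged. Hence a single $\psi$ satisfies $F\le\omega$ for all pairs.

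Taking $\tilde f=f$ gives the bound on the second moment. Dropping the last term of $F$ shows that $Lf-E_f\psi(Y)$ ranges over an interval of length at most $\omega$. Let $c_0$ be its midpoint. ∎

**Proof of Theorem 1.** Let $x_0$ be the center of the ball, with $x_0=0$ if $a=\infty$. Apply Lemma 1 with

$$\mathcal G=\mathcal F_\infty(A+a,B_w),\qquad Lf=Tf(x_0),\qquad\omega=\omega_n(A+a,B_w),$$

and put $K_n(z)=c_0+\psi(x_0-z)$. Fix $f\in\mathcal F_p(A,B)$, and write

$$\Delta(x)=E\hat T_n(x)-Tf(x),\qquad v(x)=E\psi(Y-x+x_0)^2.$$

Let $p'$ be the conjugate exponent. Call $b\ge0$ admissible if $\int bw=1$ and $\|b\|_{wp'}\le2$. For such $b$, let

$$f_b(y)=\int f(y+x-x_0)\,b(x)w(x)\,dx.$$

This is a density, bounded by $B$ and vanishing outside $S_{A+a}$. Its derivatives of order at most $m$ are convolutions of an $L_p$ function with an $L_{p'}$ function, so they are bounded and continuous. By Hölder's inequality,

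$$[f_b]_\infty\le[f]_p\|bw\|_{p'}\le2B\|w\|_\infty^{1/p}.$$

Thus $f_b\in\mathcal G$. Also $Lf_b=\int(Tf)\,bw$. Lemma 1 and Fubini's theorem now give

$$\Big|\int\Delta\,bw\Big|\le\omega/2,\qquad\int v\,bw\le2n\omega^2.$$

If $b_0\ge0$ and $\|b_0\|_{wp'}\le1$, then both $b_0+1-\int b_0w$ and the constant $1$ are admissible. Therefore $|\int\Delta b_0w|\le\omega$ and $\int vb_0w\le2n\omega^2$. By duality,

$$\|\Delta\|_{wp}\le2\omega,\qquad\|v\|_{wp}\le2n\omega^2. \tag{3.4}$$

Rosenthal's inequality and the bound $|\psi|\le2n\omega$ yield

$$E|\hat T_n(x)-E\hat T_n(x)|^{2p}\le C_p\{(v(x)/n)^p+\omega^{2p-2}v(x)/n\}.$$

By (3.4), the integral of the right side against $w$ is at most $C_p\omega^{2p}$. Jensen's inequality gives $E\|\hat T_n-E\hat T_n\|_{wp}\le C_p\omega$. Adding the bias completes the proof. ∎

The proof of Theorem 2 rests on the following lemma. It says that the information in a perturbation is shared among its frequency bands, whatever the error distribution.

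**Lemma 2.** *Let $A<A'<\infty$, let $\chi$ be a $C^\infty$ probability density vanishing outside $S_{A'-A}$, and put $\chi_t(x)=\chi(x)e^{-it\cdot x}$. Let $Q=[-A',A']^d$ and $\Lambda=(\pi/A')\mathbb Z^d$. If $u$ is real, bounded and zero outside $S_A$, then*

$$I_{A'}(u*\chi_t)\le I_A(u)\quad(t\in\mathbb R^d),\qquad\sum_{t\in\Lambda}I_{A'}(u*\chi_t)\le|Q|\,\|\chi\|_2^2\,I_A(u).$$

**Proof.** With $U=u*\mu$ we have $u*\chi_t*\mu(y)=\int U(y-z)\chi(z)e^{-it\cdot z}dz$. Jensen's inequality and Parseval's identity on $Q$ give, respectively,

$$|u*\chi_t*\mu(y)|^2\le\int U(y-z)^2\chi(z)\,dz,\qquad\sum_{t\in\Lambda}|u*\chi_t*\mu(y)|^2=|Q|\int U(y-z)^2\chi(z)^2dz.$$

Divide by $G_{A'}(y)$, which is at least $G_A(y-z)$ when $\chi(z)\ne0$, and integrate over $y$. ∎

**Proof of Theorem 2.** We prove the following inequalities for arbitrary $A<A'$, $B>0$ and $B'\ge B_0(A')$:

$$R_{n,p}(A,B)\le C\omega_n(A',B'), \tag{3.5}$$

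$$\omega_n(A,B)\le C\rho_n(A',\delta)\quad\text{for all sufficiently small }\delta, \tag{3.6}$$

$$\rho_n(A,\delta)\le CR_{n,p}(A',B')\quad\text{for every }\delta>0. \tag{3.7}$$

All the quantities are nondecreasing in $A$. Chaining these inequalities through intermediate radii, and using (2.1) and (3.3), gives the theorem.

*Proof of* (3.5). Cover $S_A$ by finitely many balls of radius $a=A'-A$. Apply Theorem 1 with $w$ uniform on each ball in turn. Partition $S_A$ into pieces contained in these balls, use the corresponding estimate on each piece, and use zero outside $S_A$. The risk is at most $C\omega_n(A',B_w)$. By monotonicity in $B$ and (3.3), we may replace $B_w$ by $B'$.

*Proof of* (3.6). Let $u=f-\tilde f$ for a pair in the definition of $\omega_n(A,B)$. By (3.2), $I_A(u)\le4B/n$. Use the notation of Lemma 2, and put $b_s=|\phi_u(s)|\le2$ for $s\in\Lambda$.

Fix $N\ge1$ and let

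$$V=\int_{|t|\le3N}\frac{\langle t\rangle^{2l}}{\lambda_{A',\delta}(t)}\,dt.$$

We may suppose that $V<\infty$. The periodic extension of $Tu$ from $Q$ has bounded Hölder norm of order $k-l$. By Jackson's theorem, it is approximated uniformly within $CN^{-(k-l)}$ by a de la Vallée Poussin mean with frequencies in $\{|s|\le N\}$. Hence

$$\|Tu\|_\infty\le CN^{-(k-l)}+C\sum_{s\in\Lambda,\,|s|\le N}\langle s\rangle^lb_s. \tag{3.8}$$

We next select frequencies by a discrete version of the maximal function of Peetre (1975). Put $M=d+k$. Call $t\in\Lambda$ *dominant* if $b_t>0$ and $b_s\le\langle s-t\rangle^Mb_t$ for all $s\in\Lambda$.

For each $s$ with $b_s>0$, let $t(s)$ maximize $b_t\langle t-s\rangle^{-M}$ over $t\in\Lambda$. Since $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$, the point $t(s)$ is dominant. Moreover,

$$b_s\le b_{t(s)}\langle t(s)-s\rangle^{-M}.$$

The terms of (3.8) with $|t(s)|>2N$ contribute at most $CN^{d+l-M}=CN^{-(k-l)}$. For the other terms, use $\langle s\rangle^l\le\langle t(s)\rangle^l\langle t(s)-s\rangle^l$ and $M-l>d$. If $\Gamma$ denotes the set of dominant $t$ with $|t|\le2N$, we obtain

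$$\|Tu\|_\infty\le CN^{-(k-l)}+C\sum_{t\in\Gamma}\langle t\rangle^lb_t. \tag{3.9}$$

For $t\in\Gamma$, put $u_t=u*\chi_t$. This function vanishes outside $S_{A'}$, has integral zero, and satisfies $\phi_{u_t}(s)=\phi_u(s)\phi_\chi(s-t)$. In particular, $|\phi_{u_t}(t)|=b_t$. Expanding $u_t$ in its Fourier series on $Q$ and using dominance gives

$$\|u_t\|_\infty\le C_1b_t,\qquad C_1=|Q|^{-1}\sum_{s\in\Lambda}\langle s\rangle^M|\phi_\chi(s)|.$$

Either the real or the imaginary part of $u_t/(C_1b_t)$ has a Fourier transform of modulus at least $1/(2C_1)$ at $t$. That transform is Lipschitz with constant $A'|S_{A'}|$. Its modulus therefore exceeds $1/(4C_1)$ on a ball $U_t$ centered at $t$, of a fixed radius. Take this radius smaller than $1$, and small enough that the balls $U_t$ are disjoint.

For $\delta\le1/(4C_1)$, a threshold that depends only on $d,k,A,A'$, definition (1.6) now gives

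$$\lambda_{A',\delta}(s)\le I_{A'}(u_t)/(C_1b_t)^2\qquad(s\in U_t).$$

Consequently,

$$\langle t\rangle^lb_t\le C\,I_{A'}(u_t)^{1/2}\Big(\int_{U_t}\frac{\langle s\rangle^{2l}}{\lambda_{A',\delta}(s)}\,ds\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality and Lemma 2, the sum in (3.9) is at most $C(V/n)^{1/2}$. Thus $\omega_n(A,B)$ is at most a constant times the expression in braces in (1.7), for every cutoff $3N\ge3$. For smaller cutoffs the same is true because $\omega_n(A,B)\le C$. This proves (3.6).

*Proof of* (3.7). We use the method of Assouad (1983) on a cube indexed by frequencies. Such cubes are standard in periodic models, where the Fourier basis diagonalizes the problem; see Johnstone and Raimondo (2004). Here the edges come from (1.6).

Write $\eta=\rho_n(A,\delta)$, and suppose that $\eta>0$. A function $u$ in (1.6) satisfies $|\phi_u(t)|\le A|S_A||t|$. Hence $\lambda_{A,\delta}=\infty$ on a fixed neighborhood of the origin, and so $\eta\le C$. Define $N$ by $N^{-(k-l)}=\eta/2$. Then $N\ge c$, and (1.7) gives

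$$\int_{|t|\le N}\frac{\langle t\rangle^{2l}}{\lambda_{A,\delta}(t)}\,dt\ge n\eta^2/4.$$

Divide $\mathbb R^d$ into unit cubes, and in each choose a point of $\{|t|\le N\}$ where the integrand is nearly largest. Omit the cubes on which it vanishes. We obtain a finite set $\Gamma\subset\{|t|\le N\}$, with at most one point in each cube, and functions $u^t$ satisfying the constraints in (1.6) at $t$, such that

$$\sum_{t\in\Gamma}\frac{\langle t\rangle^{2l}}{I_A(u^t)}\ge n\eta^2/9.$$

Here $1/0=\infty$. We can therefore choose numbers $z_t\ge0$ with

$$\sum_{t\in\Gamma}z_t^2=\eta^2,\qquad z_t^2\langle t\rangle^{-2l}I_A(u^t)\le9/n. \tag{3.10}$$

Let $A_1=(A+A')/2$, and take $\chi$ as in Lemma 2 for the radii $A<A_1$. Either the real or the imaginary part of $u^t*\chi_t$ has a Fourier transform of modulus at least $\delta/2$ at $t$. Let $v_t$ be that part multiplied by $\kappa z_t\langle t\rangle^{-l}$. The small constant $\kappa>0$ will be chosen below, and until then no other constant depends on it.

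The function $v_t$ is real, vanishes outside $S_{A_1}$, and has integral zero. From $\|D^\gamma\chi_t\|_1\le C\langle t\rangle^{|\gamma|}$, Lemma 2 and (3.10), we get

$$\|D^\gamma v_t\|_\infty\le C\kappa z_tN^{(|\gamma|-l)_+}\quad(|\gamma|\le m+1),\qquad I_{A_1}(v_t)\le9\kappa^2/n. \tag{3.11}$$

As before, $|\phi_{v_t}|\ge\kappa z_t\langle t\rangle^{-l}\delta/4$ on a ball $U_t$ of fixed radius at most $1$, centered at $t$.

Let $\tau(s)=\sum a_\gamma(-is)^\gamma$ be the symbol of $T$. Then $\int_{U_t}|\tau|^2\ge c\langle t\rangle^{2l}$. For large $|t|$ this follows from ellipticity. For bounded $|t|$ it holds because the integral is a positive continuous function of $t$. Hence

$$\int_{U_t}|\phi_{Tv_t}(s)|^2ds\ge c\kappa^2z_t^2. \tag{3.12}$$

For $\xi\in\{-1,1\}^\Gamma$, put $v_\xi=\sum_t\xi_tv_t$ and $f_\xi=\pi_{A'}+v_\xi$. Fix a finite $p_0>\max\{p,4,d,d/(k-l)\}$. Apply Khintchine's inequality at each $x$, integrate over $S_{A_1}$, and use Markov's inequality. By (3.10) and (3.11), there is a set $\Xi$ containing at least three quarters of the sign vectors on which

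$$\|D^\gamma v_\xi\|_{p_0}\le C\kappa\eta N^{(|\gamma|-l)_+}\qquad(|\gamma|\le m+1). \tag{3.13}$$

Let $\xi\in\Xi$. Since the support is bounded, (3.13) gives, for $|\gamma|=m$,

$$\|D^\gamma v_\xi(\cdot+y)-D^\gamma v_\xi\|_p\le C\kappa\eta N^{m-l}\min(1,N|y|)\le C\kappa|y|^\alpha.$$

The Gagliardo–Nirenberg inequality gives

$$\|v_\xi\|_\infty\le C\|v_\xi\|_{p_0}^{1-d/p_0}\|\nabla v_\xi\|_{p_0}^{d/p_0}\le C\kappa\eta N^{d/p_0}\le C\kappa.$$

Also $\|Tv_\xi\|_4\le C\kappa\eta$.

Now fix $\kappa$ so small that $f_\xi\in\mathcal F_p(A',B')$ and $f_\xi\ge\frac12\min_{S_{A_1}}\pi_{A'}$ on $S_{A_1}$, for all $\xi\in\Xi$. By (3.2) and (3.11), we may also arrange that $H^2(f_\xi*\mu,f_{\xi'}*\mu)\le1/n$ whenever $\xi,\xi'\in\Xi$ differ in one coordinate.

Given an estimate $\hat T$, let $\hat\xi$ minimize $\int_{S_{A'}}|\hat T-Tf_\xi|$ over $\Xi$. Put $\Delta_\xi=Tf_{\hat\xi}-Tf_\xi$. For $\xi\in\Xi$,

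$$\|\Delta_\xi\|_1\le C\|\hat T-Tf_\xi\|_p,\qquad\|\Delta_\xi\|_4\le C\eta. \tag{3.14}$$

If $\xi,\xi'\in\Xi$ differ only at $t$, then $\Delta_\xi-\Delta_{\xi'}=\pm2Tv_t$. By (3.1), for every $s$,

$$E_\xi|\phi_{\Delta_\xi}(s)|^2+E_{\xi'}|\phi_{\Delta_{\xi'}}(s)|^2\ge\tfrac14|\phi_{Tv_t}(s)|^2.$$

For each $t$, at least half of the pairs of sign vectors differing only at $t$ lie within $\Xi$. Therefore

$$\frac1{|\Xi|}\sum_{\xi\in\Xi}E_\xi|\phi_{\Delta_\xi}(s)|^2\ge\tfrac1{16}|\phi_{Tv_t}(s)|^2.$$

Integrate over $U_t$ and sum over $t\in\Gamma$. The balls $U_t$ have bounded overlap. By Plancherel's identity, (3.10) and (3.12), some $\xi\in\Xi$ satisfies $E_\xi\|\Delta_\xi\|_2^2\ge c\eta^2$.

Finally, $\|\Delta_\xi\|_2^2\le\|\Delta_\xi\|_1^{2/3}\|\Delta_\xi\|_4^{4/3}$. Jensen's inequality and the second bound in (3.14) give $E_\xi\|\Delta_\xi\|_1\ge c\eta$. The first bound in (3.14) then gives (3.7). ∎

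From here on, constants may depend on $\mu$.

**Proof of Corollary 1.** We first prove both upper bounds. In (a), let $\nu=\mu$ and $\beta=0$. In (b), let $\nu=D^\beta\mu$. Write $\phi_\nu$ for the Fourier transform of $\nu$. The average of $|\phi_\nu|^2$ over the cube $t+[-M,M]^d$ is

$$\iint e^{it\cdot(x-y)}\prod_{j=1}^d\frac{\sin M(x_j-y_j)}{M(x_j-y_j)}\,\nu(dx)\nu(dy).$$

As $M\to\infty$, this converges uniformly in $t$ to $\sum_x\nu(\{x\})^2>0$, as in Wiener's lemma. Since $\phi_\nu$ is bounded, some set $\mathcal E=\{|\phi_\nu|\ge c\}$ occupies a fixed positive fraction of every cube of some fixed side.

For such a set, the theorem of Logvinenko and Sereda (1974) states that $\int_{\mathcal E}|\phi_v|^2\ge c\int|\phi_v|^2$ for all $v\in L_2$ vanishing outside a given ball. Hence $\|v*\nu\|_2\ge c\|v\|_2$ for these $v$.

Let $u$ satisfy the constraints in (1.6) at $t$, for the radius $2A$. Put $v=u*\chi_t$, with $\chi$ a fixed smooth density of bounded support. Then $|\phi_v(t)|>\delta$, so $\|v\|_2\ge c$. Since $G_{2A}\le1$,

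$$c\le\|v*\nu\|_2\le\|D^\beta\chi_t\|_1\|u*\mu\|_2\le C\langle t\rangle^\beta I_{2A}(u)^{1/2}.$$

Thus $\lambda_{2A,\delta}(t)\ge c\langle t\rangle^{-2\beta}$. Take $N=n^{1/(2(k+\beta)+d)}$ in (1.7) and apply Theorem 2.

For the lower bounds in (a), fix a nonzero smooth function $\zeta$ of integral zero that vanishes outside $S_1$. Put $u=h^k\zeta(\cdot/h)$, $a=A/4$ and $h\le a/4$. For small $h$ we have $\|Tu\|_\infty\ge ch^{k-l}$. Since $|u*\mu|\le Ch^kG_h$,

$$I_a(u)\le Ch^{2k}E\int_{|y-\varepsilon|\le h}\frac{G_h(y)}{G_a(y)}\,dy\le Ch^{2k+d}\,\vartheta(h),\qquad\vartheta(h)=E\frac{G_{2h}(\varepsilon)}{G_{a/2}(\varepsilon)}\le1.$$

The denominator in $\vartheta$ is positive almost surely. If $\mu$ has no atom, dominated convergence gives $\vartheta(h)\to0$.

For small $h$, the densities $\pi_{A/2}$ and $\pi_{A/2}+u$ lie in a fixed class $\mathcal F_\infty(A/2,C)$ and are bounded below on $S_a$. Take $h=Mn^{-1/(2k+d)}$. By (3.2), $\omega_n(A/2,C)\ge ch^{k-l}$ for all large $n$. This holds for some small $M$ whatever $\mu$ is, and for every $M$ if $\mu$ has no atom. The constant $c$ does not depend on $M$. Now apply (2.1) and Theorem 2. ∎

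**Proof of Corollary 2.** Fix $A$, $\delta$ and $\beta\ge0$. Write

$$V_j(N)=\int_{|t|\le N}\frac{\langle t\rangle^{2j}}{\lambda_{A,\delta}(t)}\,dt,\qquad b=2\beta+d.$$

Summation over dyadic shells shows that $V_0(N)=O(N^b)$ if and only if $V_l(N)=O(N^{b+2l})$. The latter bound implies $\rho_n(A,\delta)=O(n^{-(k-l)/(2k+b)})$, on taking $N=n^{1/(2k+b)}$.

Conversely, suppose that $\rho_n$ obeys this bound. For large $N$ there is $n\le CN^{2k+b}$ with $\rho_n<N^{-(k-l)}$. A cutoff in (1.7) that achieves this strict inequality must exceed $N$. Hence $V_l(N)\le nN^{-2(k-l)}\le CN^{b+2l}$. Part (a) now follows from Theorem 2 and (3.7).

For (b), let $e(A)$ be the supremum in question. By Corollary 1, $e(A)\le(k-l)/(2k+d)$. For $A_1<A<A_2$, the equivalence just proved, Theorem 2 and (3.7) therefore give

$$\frac{k-l}{2(k+\beta(A_2))+d}\le e(A)\le\frac{k-l}{2(k+\beta(A_1))+d}.$$

Let $A_1$ and $A_2$ tend to $A$. By Theorem 2, the same arguments apply to $r_n$. ∎

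**Proof of Theorem 3.** (a) Let $R$ and $R'$ denote $R_{n,p}$ and $r_n$, in either order. Suppose that $R'^{(q)}(B)=O(n^{-e})$ for all $B$. It suffices to show that, for every $e'<e$, there is $q'$ such that $R^{(q')}(B)=O(n^{-e'})$ for all $B$.

Let $A\ge1$ and $B_1=\max\{2,B_0(1),B_0(2)\}$. For $1\le s\le\infty$, dividing the variables by $A$ maps $\mathcal F_s(A,B)$ into $\mathcal F_s(1,A^{d+k}B)$. Multiplying them by $A$ maps $\mathcal F_s(2,B_1)$ into $\mathcal F_s(2A,B_1)$. Each operation changes the loss by a factor of at most $A^d$.

Apply (3.3) and Theorem 2, with radii $1$ and $2$, to the error $\varepsilon/A$. The constant in Theorem 2 does not depend on the error, so

$$R(A,B)\le CA^{3d+k}R'(2A,B_1)\le CA^{3d+k+q}R'^{(q)}(B_1), \tag{3.15}$$

with $C$ independent of $A$. The second inequality uses the randomization that gave (3.3), now with $\pi_1$ and $\theta=(2A)^{-q}$.

Take $A=n^\sigma$ with $\sigma>0$. Let $\zeta$ be smooth, with $1_{S_{1/2}}\le\zeta\le1_{S_1}$. For $f$ in the class defining $R^{(q')}(B)$, let $\tilde f$ be the density proportional to $f\,\zeta(\cdot/A)$. For large $n$, Leibniz's rule puts $\tilde f$ in the class defining $R(A,C)$, and $\|f-\tilde f\|_1\le Cn^{-\sigma q'}$.

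The distance between $f$ and $\tilde f$ in the loss is at most $C\|f-\tilde f\|_1^{c}$, where $c>0$ depends only on $d,k,p$. For $L_p$ loss this follows from boundedness, and for pointwise loss from Hölder continuity. Choose $q'$ so large that this distance and the total variation distance between the two samples are both $O(n^{-e})$.

Estimates may be taken to have bounded loss, by replacing any estimate that is too large by zero. Thus $R^{(q')}(B)\le R(n^\sigma,C)+O(n^{-e})$. By (3.15), this is $O(n^{\sigma(3d+k+q)-e})$. Since $\sigma$ is arbitrary, (a) follows.

(b) Let $K$ be a bounded function vanishing outside $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. For $h<1/2$, let

$$K_n(z)=\frac2h\sum_{j\ge0}(-1)^jK\Big(\frac{z-j}h\Big).$$

Then $EK_n(z-\varepsilon)=h^{-1}K(z/h)$. By Taylor's formula and Minkowski's inequality, the bias of (1.4) is $O(h^k)$ in $L_2$. The summands have disjoint supports, so $\int_0^1K_n(x-Y)^2dx\le4\|K\|_2^2/h$. The choice $h\asymp n^{-1/(2k+1)}$ gives the upper bound.

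For the lower bound we spread the perturbation over many periods; compare Goldenshluger and Kim (2021). For an integer $M\ge1$, let $J$ be integer valued, with $P(J=j)=p_j$ proportional to $(M-|j|)_+^2$. Let $Z$ be independent of $J$, with density $\pi_1$. Let $f$ be the equal mixture of $\pi_1$ and the density of $2J+hZ$. Define $\tilde f$ in the same way from $2J+1+hZ$.

We have $\max_jp_j\asymp1/M$. If $h=C_2M^{-1/(k+1)}$ with $C_2$ a large constant, then for large $M$ both densities belong to $\mathcal F_\infty(\infty,B)$, and

$$f(0)-\tilde f(0)\ge c/(Mh)\ge cM^{-k/(k+1)}.$$

By convexity and data processing, $H^2(f*\mu,\tilde f*\mu)$ is at most the squared Hellinger distance between the laws of $2J+\varepsilon$ and $2J+1+\varepsilon$. That distance is

$$\tfrac12\sum_j(\sqrt{p_j}-\sqrt{p_{j-1}})^2\le C/M^2.$$

Take $M$ to be the least integer for which $C/M^2\le1/n$, and apply (2.1). ∎
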